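# Independent Cycles of Bounded Length Are Near-Optimal for Joint Replenishment with Concave Submodular Production Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study joint replenishment with constant demand rates, linear holding and backorder costs, and one production line per item. The cost of a joint order is any nondecreasing function of the lot sizes with diminishing marginal costs. We prove that the items can be split into groups that never coordinate, each repeating a schedule of $N$ equally spaced epochs, at a total cost within a factor $1+\epsilon$ of the best dynamic policy. The number $N$ depends only on $\epsilon$ and on a bound $\kappa$ that keeps utilizations away from one and limits the ratio of holding to backorder cost. It does not depend on the number of items or on the production cost function. For fixed $\kappa$, $N=2^{O(\epsilon^{-1}\log(2/\epsilon))}$ suffices and $N=2^{\Omega(1/\epsilon)}$ is necessary. Concavity alone does not suffice. For fixed $\kappa$ we also obtain an efficient polynomial-time approximation scheme when the cost is a sum of concave charges for shared inputs and the item–input graph excludes a fixed minor.

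**Keywords.** inventory, multi-item, concave production cost, joint setup, submodularity, approximation scheme

## 1 Introduction

Items that are replenished together share costs, and the joint replenishment problem asks how to time their lots. Bayındır, Birbil and Frenk [1] placed this problem in a production setting, with finite production rates, backorders and a concave cost for each lot. They write each concave function as a minimum of affine functions and, for piecewise linear costs, find a basic cycle time by Lipschitz optimization. Their solution is $\epsilon$-optimal among equal-lot policies that pay the major setup in every basic cycle.

This leaves two questions. First, what can an unrestricted policy achieve? Second, what happens when the economies of scale are shared? Discounts on energy and raw material, which motivate concavity in [1], often apply to the total volume of an order. An item may then want a large lot whenever a slow, bulky item is produced, and small lots in between. This in turn affects still faster items. One might expect good schedules to become ever more intricate as items are added. We show that they need not.

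For setup costs that do not depend on quantities, power-of-two policies are within about 2% of optimal [2], also for submodular setups [3, 4]. For the classical model, with one major setup and additive minor setups, Segev gave efficient approximation schemes against stationary policies [5] and against all dynamic policies [6]; see [7] for a finite horizon. The scheme in [6] is the closest earlier result. Adelman and Klabjan [8] showed that cyclic schedules are $\epsilon$-optimal for general setup costs, with a cycle length that depends on the instance. Discounts on invoice value were studied within a class of grouping policies in [9]. For time-varying demand, constant factors are known for separable concave costs [10] and for submodular setups on a fixed number of categories [11]. We know of no published $(1+\epsilon)$ guarantee against all policies for joint costs that depend on quantities.

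The paper makes the following contributions. Here $\kappa$ is the bound in (2.1).

- ◇ For every production cost with diminishing marginal costs, independent cyclic groups with $N(\epsilon,\kappa)$ epochs are $(1+\epsilon)$-optimal among all policies (Theorem 4.1). In particular this covers all monotone submodular setups.
- ◇ For fixed $\kappa$, the bound on $N$ is tight up to a logarithmic factor in the exponent. The statement fails for general concave costs (Examples 4.1 and 4.2).
- ◇ For fixed $\epsilon$ and $\kappa$, a $(1+\epsilon)$-optimal policy can be found in time $2^{O(n)}$ times a polynomial, where $n$ is the number of items. The time is polynomial for concave charges on shared inputs whose sharing graph excludes a fixed minor (Theorem 5.1).

As in [1], the items do not compete for a machine. Unlike [1], we take holding cost rates to be independent of the lot size. The constants are large, so the results are theoretical.

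The key step is Lemma 4.2. Merging orders over longer and longer intervals can only lower their cost, so at most time scales it lowers the cost very little. At such a scale, slow items gain almost nothing from being ordered with fast ones. This reasoning is modelled on Tao's entropy decrement argument [12], with production cost in the role of entropy. Discarding a sparse set of scales is the shifting technique [13], and separation of scales is also used in [5, 6]. Lemma 4.1 is in the spirit of the nested sets of [3] and the dual ascent of [14].

Section 2 sets up the model, and Section 3 develops three ways of modifying the schedule of one item. The main theorem is proved in Section 4 and turned into an algorithm in Section 5.

## 2 Environment

Item $i$, $1\le i\le n$, has demand rate $\lambda_i>0$ and its own line with production rate $\mu_i\in(\lambda_i,\infty]$. Put $\rho_i=\lambda_i/\mu_i$. We choose units so that every demand rate equals one. The holding and backorder cost rates are $h_i>0$ and $b_i\in(0,\infty]$, and $h(S)=\sum_{i\in S}h_i$. Fix $\kappa$ such that

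$$\frac1{1-\rho_i}\le\kappa\quad\text{and}\quad\frac{h_i}{b_i}\le\kappa\qquad\text{for all } i.\tag{2.1}$$

With instantaneous production and $b_i\ge h_i$ one may take $\kappa=1$.

Releasing lots of sizes $q=(q_1,\dots,q_n)$ at the same moment costs $C(q)$. Let $e_i$ be the $i$th unit vector and $\mathbf 1_S$ the indicator vector of $S$. The function $C:\mathbb R_+^n\to\mathbb R_+$ is nondecreasing, with $C(0)=0$ and $C(e_i)>0$. It has *diminishing marginal costs*:

$$C(x+z)-C(x)\ \ge\ C(y+z)-C(y)\qquad\text{for }0\le x\le y,\ z\ge0.\tag{2.2}$$

Write $C(y\mid x)=C(x+y)-C(x)$. Let $I(x,y)=C(x)+C(y)-C(x+y)$ be the saving from merging two orders. We use three consequences of (2.2).

- **(C1)** $C(y\mid x)$ is nonincreasing in $x$ and subadditive in $y$. In particular, $C$ is subadditive.
- **(C2)** $I(x,y)$ is nondecreasing in both arguments.
- **(C3)** $C$ is concave along nonnegative directions, being monotone and midpoint concave along them. Hence $C(tx)\le tC(x)$ for $t\ge1$. Also $\mathbb E\,C(Y)\le C(\mathbb EY)$ if $Y\ge0$ is bounded and has independent coordinates.

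**Example 2.1** *Suppose a unit of item $i$ uses $v_{ji}\ge0$ units of input $j$, and*

$$C(q)=\sum_j c_j\Big(\sum_i v_{ji}q_i\Big),\tag{2.3}$$

*where each $c_j$ is concave and nondecreasing with $c_j(0)=0$. A jump at zero is a setup cost. Then (2.2) holds. The **sharing graph** joins item $i$ to input $j$ when $v_{ji}>0$. The production cost of [1] has one common input and one private input per item, so its sharing graph is a tree. Condition (2.2) also holds for any monotone submodular function of the support of $q$, and it is preserved under sums.*

A *policy* $p$ specifies for each item a nondecreasing, right-continuous step function $p_i:[0,\infty)\to\mathbb R$ with finitely many steps on bounded intervals. The unit demanded at time $s$ belongs to the lot released at time $p_i(s)$. Releases before time zero build initial stock. The *lead* of the unit is $\delta_i(s)=s-p_i(s)$.

Each line processes its lots in order of release, and a lot waits if its line is busy. Unit $s$ is therefore completed at time $\max_{u\le s}\{p_i(u)+\rho_i(s-u)\}$. Its time in stock, which is negative if it is late, equals

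$$w_i(s)=\min_{0\le u\le s}\{\delta_i(u)+(1-\rho_i)(s-u)\}.\tag{2.4}$$

It costs $f_i(w_i(s))$, where $f_i(x)=h_i\max\{x,0\}+b_i\max\{-x,0\}$.

For a horizon $L$, let $q_i(t)$ be the measure of $\{s\in[0,L):p_i(s)=t\}$. The cost of meeting the demand of $[0,L)$ is $J_L=K_L+H_L$, where

$$K_L(p)=\sum_tC(q(t)),\qquad H_L(p)=\sum_i\int_0^Lf_i(w_i(s))\,ds.$$

Empty replenishments cost nothing. Our benchmark is

$$z^*=\inf_p\ \liminf_{L\to\infty}J_L(p)/L.$$

A function $p_i$ on $\mathbb R$ is *$P$-periodic* if $p_i(s+P)=p_i(s)+P$. For such a function we let $u$ range over all $u\le s$ in (2.4). Only $u\in(s-P,s]$ matter, so the average cost is the cost of one period divided by $P$.

**Definition 2.1** *A policy for a group of items is **$N$-cyclic with basic cycle $W$** if every $p_i$ is $NW$-periodic, takes values in $W\mathbb Z$, is constant on each interval $[jW,(j+1)W)$, and satisfies $|\delta_i|\le NW$. An **$N$-split policy** is a partition of the items into groups, each with its own $N$-cyclic policy and basic cycle. Its **split cost** is the sum of the average costs that the groups would incur alone.*

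By subadditivity, the actual average cost of an $N$-split policy is at most its split cost.

## 3 Single Item Production/Inventory Model

We omit the index $i$ in this section. By (2.4), $w\le\delta$, and the map $\delta\mapsto w$ is monotone and commutes with minima and with adding constants. Completing a unit earlier can only add holding cost:

$$w\le w'\quad\Longrightarrow\quad f(w')\le f(w)+h\min\{w'-w,\ \max\{w',0\}\}.\tag{3.1}$$

The minimum in (2.4) is attained at the first unit of a lot. Hence $[0,L)$ splits into finitely many intervals, called *runs*, such that on the run starting at $u$ we have $w(s)=\delta(u)+(1-\rho)(s-u)$.

**Lemma 3.1** *With all integrals over $[0,L)$, we have $h\int|w|\le\kappa\int f(w)$ and $h\int|\delta|\le2\kappa^2\int f(w)$.*

*Proof.* The first inequality follows from (2.1). On a run of length $T$ starting at $u$ we have $0\le\delta(s)-w(s)\le\rho(s-u)$, because $p(s)\ge p(u)$. So on this run $\int(\delta-w)\le\rho T^2/2$, while $\int|w|\ge(1-\rho)T^2/4$. Therefore $\int|\delta|\le\frac{1+\rho}{1-\rho}\int|w|\le2\kappa\int|w|$. □

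The first modification removes extreme leads. Given $\theta>0$ and $M\ge4$, define

$$p^-(s)=M\theta\Big(\Big\lfloor\frac s{M\theta}\Big\rfloor-1\Big),\qquad p^+(s)=M\theta\Big(\Big\lfloor\frac s{M\theta}\Big\rfloor+M+1\Big).$$

Their leads lie in $[M\theta,2M\theta)$ and $[-2M^2\theta,-M^2\theta)$, respectively.

**Lemma 3.2** *Let $p'=\min\{\max\{p,p^-\},p^+\}$. Then $-2M^2\theta\le\delta'\le2M\theta$, and $p'(s)=p(s)$ unless $|\delta(s)|>M\theta$. Moreover,*

$$\int_0^Lf(w')\le\Big(1+\frac{12\kappa}M\Big)\int_0^Lf(w).$$

*Proof.* Only the last claim needs an argument. Let $\bar p=\max\{p,p^-\}$. Then $\bar w$ is the minimum of $w$ and a positive function, so $f(\bar w)\le f(w)$.

Next, $\bar w\le w'\le2M\theta$. By (3.1), passing from $\bar p$ to $p'$ adds at most $2hM\theta$ per unit, and only on the set $E=\{s\in[0,L):w'(s)>\bar w(s)\}$.

Put $a=M^2\theta/2$. Let $s\in E$ lie in the run of $\bar p$ that starts at $u$. Then $p'(u)\ne\bar p(u)$, since otherwise (2.4) gives $w'(s)\le\bar w(s)$. Hence $\bar w(u)=\bar\delta(u)<-2a$. Also $\bar w(s)<2M\theta\le a$.

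On such a run $\bar w$ increases linearly from below $-2a$. The part of the run where $-a<\bar w<a$ is therefore at most twice as long as the part where $\bar w\le-a$. Thus $|E|\le(3/a)\int_0^L|\bar w|$. The added cost is at most $(12/M)\,h\int_0^L|\bar w|$, and Lemma 3.1 completes the proof. □

The second modification closes a piece of a policy into a cycle.

**Lemma 3.3** *Suppose $|\delta|\le D$, $B\ge4\kappa D$, $P\ge2B$ and $a\ge0$. Put $p^\circ(s)=\min\{p(s),\,a+P-B\}$ on $[a,a+P)$, and extend it $P$-periodically. Then $p^\circ$ is nondecreasing, $-D\le\delta^\circ\le B$, and*

$$\int_a^{a+P}f(w^\circ)\le\int_a^{a+P}f(w)+2hB^2.$$

*Proof.* On the window, $\delta^\circ(s)=\max\{\delta(s),\,s-a-P+B\}$. This gives the bounds on $\delta^\circ$, and also $\delta^\circ(a)\le D$. Hence $p^\circ(a+P)\ge a+P-D>a+P-B$, so $p^\circ$ is nondecreasing.

Every $u<a+P$ satisfies

$$\delta^\circ(u)+(1-\rho)(a+P-u)\ge D.$$

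If $a+P-u\ge2\kappa D$, this follows from $\delta^\circ\ge-D$. Otherwise $\delta^\circ(u)\ge B-2\kappa D\ge D$.

By periodicity and $\delta^\circ(a)\le D$, points $u<a$ can be ignored when computing $w^\circ$ on the window. Therefore $w\le w^\circ\le B$ there.

Now let $a+2\kappa D\le s<a+P-B-D$. Then $p^\circ=p$ on $[a,s]$. Points $u<a$ can also be ignored in $w(s)$, since they give a value of at least $D\ge\delta(s)$. Hence $w^\circ(s)=w(s)$. The rest of the window has length at most $2B$, and (3.1) bounds the loss there by $hB$ per unit. □

The third modification rounds the lot sizes.

**Lemma 3.4** *Let $p$ be $P$-periodic, with $P$ a multiple of $W$. Let $\xi$ be uniform on $(0,W]$, and put $\tilde p(s)=p(W\lfloor s/W\rfloor-\xi)$. At every epoch, the expected lot size under $\tilde p$ equals the lot size under $p$. Moreover, $\delta(s)\le\tilde\delta(s)\le\delta(s-2W)+2W$, and the average inventory cost rises by at most $2hW$.*

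*Proof.* An interval of length $x$ contains $x/W$ points of $W\mathbb Z-\xi$ in expectation, which proves the first claim. The second follows from $p(s-2W)\le\tilde p(s)\le p(s)$. It implies $w(s)\le\tilde w(s)\le w(s-2W)+2W$. Use the left inequality for the backorder cost and the right one for the holding cost, and integrate over a period. □

## 4 Multi-item Joint Replenishment Problem

We first assign a natural cycle time $\theta_i$ to each item. The following lemma is proved in Appendix A.

**Lemma 4.1** *There are powers of two $\theta_1,\dots,\theta_n$ with the following properties. Write*

$$U_k=\{i:\theta_i=2^k\},\qquad S_k=\{i:\theta_i\le2^k\},\qquad Z(S)=\sum_{i\in S}h_i\theta_i,\qquad Z=\sum_{i=1}^nh_i\theta_i.$$

*(a) Every policy satisfies $ZL\le8\kappa^2J_L(p)$ for all $L>0$.*

*(b) For each integer $m\ge0$ there are numbers $\beta_k^m\ge0$, $k\in\mathbb Z$, with $\sum_k\beta_k^m\le2(m+1)Z$, such that*

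$$C(y)\le2^k\beta_k^m+\sum_ih_i\theta_iy_i\qquad\text{whenever }0\le y\le2^{k+m}\mathbf 1_{S_k}.$$

Suppose a set $R\subseteq U_k$ is produced on its own, with $p_i(s)=2^{k+m}\lfloor s/2^{k+m}\rfloor$. This policy is $N$-cyclic for every $N$ and has no backorders. By part (b), its average cost is at most

$$2^{-m}\beta_k^m+(1+2^m)Z(R).\tag{4.1}$$

In particular, $z^*$ is finite.

Fix $\epsilon\in(0,1]$. From now on, $m$ is the least positive integer with $\kappa^2(32m+110)\le\epsilon2^{m-1}$, and

$$M=2^m,\qquad g=3m+2,\qquad\ell=\lceil96\kappa^2g/\epsilon\rceil,\qquad N=4^{m+\ell-2}.\tag{4.2}$$

Note that $M\ge4\kappa^2$. For $\nu\in\mathbb Z$ define

$$G_\nu=\{i:2^{\nu+g}\le\theta_i<2^{\nu+\ell}\},\qquad W_\nu=2^{\nu+2m+2}.$$

Then $W_\nu\le\theta_i/M$ for $i\in G_\nu$. Each residue $r$ modulo $\ell$ defines a partition $\mathcal P_r$ of the items. For every $\nu\equiv r$ it contains, when they are nonempty,

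- the *main group* $G_\nu$, with basic cycle $W_\nu$;
- the *gap groups* $U_k$ for $\nu\le k<\nu+g$, with basic cycles $2^k$.

**Theorem 4.1** *Assume (2.1) and (2.2). For some residue $r$ there is an $N$-split policy on $\mathcal P_r$, with these basic cycles, whose split cost is at most $(1+\epsilon)z^*$. Here $\log N=O(\kappa^2\epsilon^{-1}\log(2\kappa/\epsilon))$.*

The main difficulty is to make each group pay for its own orders. In a given policy, slow items may be spread over the orders of fast items and enjoy their discounts.

Fix a policy $p$ and a horizon $L$. A *cell of length $W$* is an interval $Q=[jW,(j+1)W)$ with $j\in\mathbb Z$. Put $q(Q)=\sum_{t\in Q}q(t)$ and

$$\Gamma(W)=\sum_{Q\text{ of length }W}C(q(Q)).$$

By subadditivity, $0\le\Gamma(2W)\le\Gamma(W)\le K_L(p)$. Telescoping separately over even and odd $\nu$ gives

$$\sum_{\nu\in\mathbb Z}\big(\Gamma(W_\nu)-\Gamma(4W_\nu)\big)\le2K_L(p).\tag{4.3}$$

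The next lemma shows that these decrements control the cost of separating the groups. Terms written $O(1)$ are bounded independently of $L$.

**Lemma 4.2** *Suppose $|\delta_i|\le2M^2\theta_i$ for all $i$. Let $p^\nu$ be the policy for $G_\nu$ alone given by $p_i^\nu=W_\nu\lfloor p_i/W_\nu\rfloor$. For every residue $r$,*

$$\sum_{\nu\equiv r}K_L(p^\nu)\le K_L(p)+4\sum_{\nu\equiv r}\big(\Gamma(W_\nu)-\Gamma(4W_\nu)\big)+O(1).$$

*Proof.* Fix $\nu\equiv r$ with $G_\nu$ nonempty, and write $W=W_\nu$. Let $y(t)$ be the restriction of $q(t)$ to $G_\nu$. Let $x(t)$ be its restriction to the main groups of $\mathcal P_r$ with smaller index. For a cell $Q$ of length $W$, (C1) gives

$$C(y(Q))=C(y(Q)\mid x(Q))+I(x(Q),y(Q))\le\sum_{t\in Q}C(y(t)\mid x(t))+I(x(Q),y(Q)).$$

Summed over $Q$, the left side is $K_L(p^\nu)$. For fixed $t$, the terms $C(y(t)\mid x(t))$ telescope over $\nu\equiv r$ to at most $C(q(t))$. It remains to bound the savings $I(x(Q),y(Q))$.

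Let $\bar Q$ be the cell of length $4W$ containing $Q$, and suppose $\bar Q\subseteq[W,L-W]$. An item counted in $x$ has $\theta_i\le2^{\nu-1}$, and so $|\delta_i|\le W/4$. At most $3W/2$ of this item is released in $Q$, and at least $7W/2$ in $\bar Q$. Hence

$$x(Q)\le q(\bar Q)-q(Q).$$

Since also $y(Q)\le q(Q)$, (C2) and subadditivity give

$$I(x(Q),y(Q))\le I\big(q(\bar Q)-q(Q),\,q(Q)\big)\le\sum_{Q'\subset\bar Q}C(q(Q'))-C(q(\bar Q)),$$

where $Q'$ runs over the four cells of length $W$ in $\bar Q$. The right side is nonnegative for every $\bar Q$, and its sum over all $Q$ is $4(\Gamma(W)-\Gamma(4W))$.

Finally, all leads are bounded. So only $O(1)$ cells with $\bar Q\not\subseteq[W,L-W]$ contain releases, and each contributes $O(1)$. □

*Proof of Theorem 4.1.* Take any policy $p$ for which $J=\liminf J_L(p)/L$ is finite. Let $L\to\infty$ along a sequence attaining this limit. By Lemma 4.1(a), $Z\le8\kappa^2J$.

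**Step 1: bounding the leads.** Apply Lemma 3.2 to each item with $\theta=\theta_i$, and call the result $p'$. The units that are not moved cost at most $K_L(p)$ to produce. By subadditivity we may charge the moved units separately.

The moved units of $U_k$ form at most $2(L/(M2^k)+1)$ orders, each bounded by $M2^k\mathbf 1_{U_k}$. Apply Lemma 4.1(b) to these orders. The constant terms sum to at most $4(m+1)ZL/M+O(1)$.

The moved quantity of item $i$ is at most $\int_0^L|\delta_i|/(M\theta_i)$. By Lemma 3.1, the linear terms therefore sum to at most $2\kappa^2H_L(p)/M$. Adding the loss from Lemma 3.2 gives

$$\frac{J_L(p')}L\le J+\frac{\kappa^2(32m+46)}MJ+o(1)\le2J+o(1).\tag{4.4}$$

**Step 2: separating the groups.** Let $\Gamma$ and $p^\nu$ refer to $p'$. Serve each gap group as in (4.1), with the exponent $m$ there set to zero. Put

$$A_r=\frac4L\sum_{\nu\equiv r}\big(\Gamma(W_\nu)-\Gamma(4W_\nu)\big)+\sum_{\nu\equiv r}\ \sum_{\nu\le k<\nu+g}\big(\beta_k^0+2Z(U_k)\big).$$

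Each $k$ lies in a gap for $g$ residues. By (4.3) and (4.4),

$$\sum_rA_r\le16J+4gZ+o(1)\le48\kappa^2gJ+o(1).$$

Choose $r$ with $A_r\le\epsilon J/2+o(1)$.

In $p^\nu$ each release is advanced by less than $W_\nu\le\theta_i/M$. By (3.1), this adds at most $Z/M$ per unit time in total. By Lemma 4.2, the cost of the gap groups plus $\sum_{\nu\equiv r}J_L(p^\nu)/L$ is at most

$$\frac{J_L(p')}L+\frac{\epsilon J}2+\frac ZM+o(1).\tag{4.5}$$

**Step 3: closing the cycles.** Fix a main group $G=G_\nu$, and put

$$W=W_\nu,\qquad D=M^22^{\nu+\ell},\qquad B=MD,\qquad P=B^2/W.$$

Then $B/W=2^{m+\ell-2}$ and $P=NW$. The leads in $p^\nu$ are at most $D$ in absolute value.

For each $a\in\{0,P,\dots,(\lfloor L/P\rfloor-1)P\}$, apply Lemma 3.3 to all items of $G$ with the same window $[a,a+P)$. The units released before $a+P-B$ keep their release times. These times lie in $[a-D,\,a+P-B)$, and these intervals are disjoint for different $a$. All other units of the window form one order, bounded by $2B\mathbf 1_G$. The best window therefore gives a periodic policy with average cost at most

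$$\frac{J_L(p^\nu)}L+\frac{C(2B\mathbf 1_G)}P+\frac{2B^2h(G)}P+o(1).$$

The third term equals $2Wh(G)\le2Z(G)/M$. For the second, let $k=\nu+\ell-1$, so that $G\subseteq S_k$. By (C3) and Lemma 4.1(b),

$$\frac{C(2B\mathbf 1_G)}P\le\frac{2B}P\cdot\frac{C(2^k\mathbf 1_G)}{2^k}\le\frac{\beta_k^0+Z(G)}M.$$

Summed over the main groups, this step adds at most $5Z/M+o(1)$.

**Step 4: rounding the lots.** Apply Lemma 3.4 to each item of each main group, with independent offsets $\xi_i$. By (C3), the expected production cost does not increase. The inventory cost rises by at most $2Z/M$ in total. Fix an outcome that is no worse than the expectation. Its release times lie in $W\mathbb Z$ and its leads in $[-D,B+2W]\subseteq[-P,P]$, so every group is now $N$-cyclic.

By (4.4) and (4.5), the resulting split cost is at most

$$J+\frac{\kappa^2(32m+46)}MJ+\frac{\epsilon J}2+\frac{8Z}M+o(1)\le J+\frac{\kappa^2(32m+110)}MJ+\frac{\epsilon J}2+o(1)\le(1+\epsilon)J+o(1).$$

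There are only finitely many $N$-split policies on the partitions $\mathcal P_r$ with the prescribed basic cycles. The cheapest of them thus costs at most $(1+\epsilon)J$ for every $p$, which proves the claim. The bound on $N$ follows from (4.2). □

Two examples show the limits of the theorem. Both have $\rho_i=0$ and $b_i=\infty$, so $\kappa=1$. In a cyclic group let $T_i$ be the mean time between the lots of item $i$. Then $W\le T_i\le NW$, and by convexity the average holding cost of the item is at least $h_iT_i/2$.

**Example 4.1** *The number $N$ must be exponential in $1/\epsilon$, even if the sharing graph is a path.* Let $n=\lceil\log_2N\rceil+3$, $h_k=2^{1-k}$, and

$$C(q)=\sum_{k=1}^n2^k\,\mathbf 1\{q_k+q_{k+1}>0\},\qquad q_{n+1}=0.$$

Ordering item $k$ at the multiples of $2^k$ shows that $z^*\le2n$.

In an $N$-split policy, charge item $k$ with its holding cost and with setup $k$ at its own epochs. This charge is at least $T_k/2^k+2^k/T_k\ge2$. If item $k-1$ is in another group, also charge item $k$ with setup $k-1$ at these epochs. Its charge is then at least $\sqrt6$. Nothing is counted twice.

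If all items are in one group, then $T_n/T_1\le N\le2^{n-3}$. So some $T_k/2^k$ lies outside $(1/2,2)$, and that item is charged at least $5/2$.

In either case the split cost is at least $2n+2/5$. A guarantee of $1+\epsilon$ therefore requires $\log_2N\ge1/(5\epsilon)-4$.

**Example 4.2** *Condition (2.2) cannot be replaced by concavity.* Take items $0,\dots,n$ with $h_0=1$ and $h_i=1/n^2$ for $i\ge1$, and let

$$C(q)=\max\big\{\mathbf 1\{q_0>0\},\ \#\{i\ge1:q_i>0\}\big\}.$$

This is a monotone function of the support of $q$, so it is concave on $\mathbb R_+^{n+1}$. Ordering item 0 at every integer time, together with one other item in rotation, shows that $z^*\le2$.

Consider an $N$-split policy of split cost at most 3. The group of item 0 has $W\le6$. Each of its other members costs at least $1/(6N)$ per unit time, so there are at most $18N$ of them. This group costs at least $\sqrt2$, and every item outside it costs at least $\sqrt2/n$. Hence every $N$-split policy has split cost at least $\sqrt2\,(1-9N/n)\,z^*$. For fixed $N$ the factor tends to $\sqrt2$.

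## 5 Solution Procedure

We assume rational data, and that $C$, or each $c_j$ in (2.3), can be evaluated exactly in polynomial time. By Appendix A, the $\theta_i$ and the partitions $\mathcal P_r$ can then be computed in polynomial time.

In an $N$-cyclic group, an item is described by a nondecreasing sequence of $N$ release times chosen from $3N$ values. We call this sequence its *pattern*. There are at most $16^N$ patterns, and their inventory costs follow from (2.4). Theorem 4.1 thus reduces the infinite-horizon problem to choosing one pattern per item.

For costs of the form (2.3) we use the following result of Demaine, Hajiaghayi and Kawarabayashi [15]. *For each fixed graph $F$ there is a constant $c_F$ such that, for every $d\ge2$, the vertices of any $F$-minor-free graph can be partitioned in polynomial time into $d$ sets, the deletion of any one of which leaves treewidth at most $c_Fd$.*

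**Algorithm 5.1** Solving the problem for an $F$-minor-free sharing graph

1. Compute the $\theta_i$. Partition the vertices of the sharing graph as above, with $d=\lceil N/\epsilon\rceil$.
2. For each residue $r$ and each of the $d$ vertex sets $V$, perform Steps 3 and 4.
3. Let $R$ be the set of items in $V$. Remove them from their groups in $\mathcal P_r$, and serve each nonempty set $R\cap U_k$ separately as in (4.1).
4. For each remaining group, choose patterns that minimize its cost within a factor $(1+\epsilon)(1+2\epsilon)$, ignoring the charges for the inputs in $V$.
5. Return the policy with the least split cost, counting all charges.

**Theorem 5.1** *Assume (2.1) and (2.2), and let $\log N=O(\kappa^2\epsilon^{-1}\log(2\kappa/\epsilon))$ be as in Theorem 4.1.*

*(a) A policy of average cost at most $(1+\epsilon)z^*$ can be found in time $2^{O(Nn)}$ times a polynomial in the input size.*

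*(b) Fix a graph $F$. If $C$ has the form (2.3) and its sharing graph is $F$-minor-free, such a policy can be found in time $\exp(N^{O(1)})$ times a polynomial in the input size. The degree of the polynomial does not depend on $\epsilon$ or $\kappa$.*

*Proof.* For (a), enumerate the residues and the patterns.

For (b), we first implement Step 4. Consider a group with basic cycle $W$ and period $P=NW$, and an input $j\notin V$ that it uses. Whatever the patterns, the loads on $j$ at the $N$ epochs sum to $X_j=P\sum_iv_{ji}$, where $i$ runs over the group. Each load is either zero or at least $W$ times the smallest positive $v_{ji}$. By subadditivity, the input costs at least $c_j(X_j)$ per period. If $c_j(X_j)=0$ it can be ignored.

Replace $c_j$ by the function $\tilde c_j$ of Lemma B.1. This multiplies its cost per period by a factor between $1/(1+\epsilon)$ and $1+2\epsilon$. The function $\tilde c_j$ is a minimum of $O(\epsilon^{-1}\log(N/\epsilon))$ affine functions.

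As in [1], we now treat the choice of the affine function as a decision. Each item is labelled with a pattern, and each input with one affine function per epoch. The objective becomes a sum of terms that each depend on one vertex or one edge of the sharing graph. After deleting $V$, the treewidth is at most $c_Fd$. A tree decomposition [16] and dynamic programming then give optimal labels within the stated time.

To bound the cost, take the residue and the policy of Theorem 4.1. Let $a_j$ be the part of its split cost spent on input $j$, so that $\sum_ja_j\le2z^*$. Removing items from a group does not increase the cost of that group. In any group, an ignored input costs at most $Nc_j(X_j)$ per period, while the policy of Theorem 4.1 pays at least $c_j(X_j)$. With (4.1), the policy built for $V$ has split cost at most

$$(1+\epsilon)^2(1+2\epsilon)z^*+\frac{2(m+1)Z}M+(M+1)Z(R)+N\sum_{j\in V}a_j.$$

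Since $Z\le8\kappa^2z^*$, the second term is at most $\epsilon z^*$. By (4.2), $8\kappa^2(M+1)\le N$. The last two terms, averaged over the $d$ choices of $V$, are therefore at most $3Nz^*/d\le3\epsilon z^*$. The algorithm returns a policy of cost $(1+O(\epsilon))z^*$, and dividing $\epsilon$ by a constant completes the proof. □

**Remark 5.1** *For fixed $\kappa$, part (b) is an efficient polynomial-time approximation scheme against all policies. It covers the production cost of [1], with constant holding rates and general concave functions. It also covers any fixed number of plant-wide volume discounts, family hierarchies of fixed depth, and planar sharing graphs with a fixed number of additional plant-wide inputs. For the classical model it gives another proof that such a scheme exists, which is due to Segev [6].*

# APPENDIX

## A Natural Cycle Times

*Proof of Lemma 4.1.* For $k\in\mathbb Z$ let

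$$\psi_k(S)=C(2^k\mathbf 1_S)-4^kh(S).$$

By (2.2), this set function is submodular. Choose $k_0\le0$ with $2^{k_0}\sum_ih_i<\min_iC(e_i)$. For $k\le k_0$ and $S\neq\emptyset$, (C3) gives $\psi_k(S)>0$, and we put $S_k=\emptyset$. For $k>k_0$, let $S_k$ minimize $\psi_k$ over the supersets of $S_{k-1}$.

If $k\ge0$ and $2^kh_i>C(e_i)$, then adding $i$ to any set lowers $\psi_k$, so $i\in S_k$. Hence every item enters after polynomially many submodular minimizations, each of which takes polynomial time [17]. Put $\theta_i=2^k$ for $i\in U_k=S_k\setminus S_{k-1}$.

For $U\subseteq U_k$, the optimality of $S_k$ and of $S_{k-1}$ gives

$$C(2^k\mathbf 1_U\mid2^k\mathbf 1_{S_k\setminus U})\le4^kh(U),\tag{A.1}$$

$$C(2^{k-1}\mathbf 1_U\mid2^{k-1}\mathbf 1_{S_{k-1}})\ge4^{k-1}h(U).\tag{A.2}$$

*Part (a).* We claim that

$$C(y)\ge\tfrac12\sum_ih_i\theta_iy_i\qquad\text{if }0\le y_i\le\theta_i/2\text{ for all }i.\tag{A.3}$$

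If every $y_i$ is $0$ or $\theta_i/2$, add the coordinates in increasing order of $\theta_i$, and use (C1) and (A.2) for each $U_k$. For general $y$, round the coordinates independently to these two values, preserving their means, and use (C3).

Call unit $s$ of item $i$ *prompt* if $|\delta_i(s)|\le\theta_i/4$. A single order contains a quantity of at most $\theta_i/2$ of prompt units of item $i$. Let $L_i$ be the measure of its prompt units in $[0,L)$. Then (A.3) and Lemma 3.1 give

$$\tfrac12\sum_ih_i\theta_iL_i\le K_L,\qquad\tfrac14\sum_ih_i\theta_i(L-L_i)\le2\kappa^2H_L.$$

Hence $ZL/4\le K_L/2+2\kappa^2H_L\le2\kappa^2J_L$.

*Part (b).* Put $a_k(\tau)=C(\tau\mathbf 1_{S_k})/\tau$, which is nonincreasing in $\tau$. Define

$$\phi_k=a_k(2^k),\qquad\beta_k^m=2\big(\phi_k-a_k(2^{k+m+1})\big)\ge0.$$

Let $x=2^k\mathbf 1_{S_k}$, $\Lambda=2^m$ and $0\le y\le\Lambda x$. We bound the two terms of $C(y)=C(y\mid x)+I(x,y)$.

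For $i\in U_j$ with $j\le k$, (C1), concavity along $e_i$ and (A.1) give

$$C(y_ie_i\mid x)\le C(y_ie_i\mid2^j\mathbf 1_{S_j})\le\frac{y_i}{2^j}\,C(2^je_i\mid2^j\mathbf 1_{S_j\setminus\{i\}})\le h_i\theta_iy_i.$$

By subadditivity, $C(y\mid x)\le\sum_ih_i\theta_iy_i$.

The function $c(t)=C(tx)$ is concave, so $c(\Lambda+1)-c(\Lambda)\ge(c(2\Lambda)-c(\Lambda))/\Lambda$ and $c(\Lambda)\le\Lambda c(1)$. By (C2),

$$I(x,y)\le c(1)+c(\Lambda)-c(\Lambda+1)\le2c(1)-\frac{c(2\Lambda)}\Lambda=2^k\beta_k^m.$$

It remains to sum the $\beta_k^m$. For $\tau\ge2^j$, (C1), (C3) and (A.1) give

$$a_j(\tau)-a_{j-1}(\tau)=\frac{C(\tau\mathbf 1_{U_j}\mid\tau\mathbf 1_{S_{j-1}})}\tau\le\frac{C(2^j\mathbf 1_{U_j}\mid2^j\mathbf 1_{S_{j-1}})}{2^j}\le Z(U_j).$$

Taking $\tau=2^{k+m+1}$ and summing over $j$ yields

$$\tfrac12\beta_k^m\le\phi_k-\phi_{k+m+1}+\sum_{j=k+1}^{k+m+1}Z(U_j).$$

Now sum over all $k$ up to any bound. The $\phi$ terms telescope to a nonpositive number, since $\phi_k\ge0$ and $\phi_k=0$ for $k\le k_0$. Each $Z(U_j)$ occurs at most $m+1$ times. □

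## B Polyhedral Approximation

The following lemma combines standard geometric interpolation (compare [10]) with a pruning of the pieces.

**Lemma B.1** *Let $c$ be concave and nondecreasing with $c(0)=0$. Let $0<x_0<X$ and $c(X)>0$. Using $O(1+\epsilon^{-1}\log(X/x_0))$ evaluations, one can construct a minimum $\tilde c$ of $O(\epsilon^{-1}\log(N/\epsilon))$ affine functions such that*

$$\frac{c(x)}{1+\epsilon}\le\tilde c(x)\le(1+\epsilon)c(x)+\frac{\epsilon\,c(X)}N\qquad\text{for }x\in\{0\}\cup[x_0,X].$$

*Proof.* Let $\hat c$ interpolate $c$ linearly at $0$, at $X$, and at the points $x_0(1+\epsilon)^l<X$, $l\ge0$. Since $c((1+\epsilon)x)\le(1+\epsilon)c(x)$, we have $\hat c\le c\le(1+\epsilon)\hat c$ on the stated set. The function $\hat c$ is the minimum of its affine pieces. Their intercepts lie in $[0,c(X)]$, and the first intercept is zero.

Put $\gamma_l=(1+\epsilon)^l\epsilon\,c(X)/N$ for $l=0,1,\dots$, until $\gamma_l\ge c(X)$. For each $l$, keep a piece of least slope among those with intercept at most $\gamma_l$. Let $\tilde c$ be the minimum of the kept pieces, so that $\tilde c\ge\hat c$.

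Suppose $\hat c(x)=\beta+\alpha x$, and take the least $l$ with $\beta\le\gamma_l$. The piece kept for $l$ has slope at most $\alpha$ and intercept at most $(1+\epsilon)\beta+\gamma_0$. Hence $\tilde c(x)\le(1+\epsilon)\hat c(x)+\gamma_0$. □

## References

[1] Bayındır, Z.P., Birbil, Ş.İ. and J.B.G. Frenk. A multi-item inventory model with joint setup and concave production costs. ERIM Report ERS-2004-044-LIS, 2004.

[2] Roundy, R. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, 31:1416–1430, 1985.

[3] Federgruen, A. and Y.-S. Zheng. The joint replenishment problem with general joint cost structures. *Operations Research*, 40:384–403, 1992.

[4] Federgruen, A., Queyranne, M. and Y.-S. Zheng. Simple power-of-two policies are close to optimal in a general class of production/distribution networks with general joint setup costs. *Mathematics of Operations Research*, 17:951–963, 1992.

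[5] Segev, D. The continuous-time joint replenishment problem: ε-optimal policies via pairwise alignment. *Management Science*, 2025.

[6] Segev, D. Near-optimal dynamic policies for joint replenishment in continuous/discrete time. arXiv:2506.18491, 2025.

[7] Nonner, T. and M. Sviridenko. An efficient polynomial-time approximation scheme for the joint replenishment problem. In *Proceedings of IPCO*, 2013.

[8] Adelman, D. and D. Klabjan. Duality and existence of optimal policies in generalized joint replenishment. *Mathematics of Operations Research*, 30:28–50, 2005.

[9] Chakravarty, A.K. Joint inventory replenishments with group discounts based on invoice value. *Management Science*, 30:1105–1112, 1984.

[10] Magnanti, T.L. and D. Stratila. Strongly polynomial primal-dual algorithms for concave cost combinatorial optimization problems. arXiv:1202.2654, 2012.

[11] Levi, R., Perakis, G. and E. Zhang. Approximation algorithms for inventory problems with decomposable submodular ordering costs. arXiv:2607.21858, 2026.

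[12] Tao, T. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum of Mathematics, Pi*, 4:e8, 2016.

[13] Baker, B.S. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41:153–180, 1994.

[14] Levi, R., Roundy, R.O. and D.B. Shmoys. Primal-dual algorithms for deterministic inventory problems. *Mathematics of Operations Research*, 31:267–284, 2006.

[15] Demaine, E.D., Hajiaghayi, M.T. and K. Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. In *Proceedings of FOCS*, 637–646, 2005.

[16] Bodlaender, H.L. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25:1305–1317, 1996.

[17] Iwata, S., Fleischer, L. and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 48:761–777, 2001.
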